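# Summary Statistics for Latent Exponential Random Graphs: Four Vertices Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an exponential random graph is recorded with errors, its defining statistics are no longer sufficient, and approximate Bayesian computation (ABC) based on them incurs an unknown error. This paper determines what should be counted instead. We consider dense models on $n$ vertices with a stable homogeneous phase, allowing arbitrary subgraphs, coefficients of either sign and unknown error rates. We show that the noisy graph is itself an exponential random graph, up to a total variation error smaller than any chosen power of $n$. The census of $k$-vertex subgraphs then gives an ABC posterior within $O(n^{-(k-3)/2})$ of the true posterior, so the eleven counts on four vertices are always asymptotically sufficient. Three vertices are not enough. In the latent two-star model, every summary based on degrees and the triangle count leaves an error bounded away from zero, whereas the numbers of edges, 2-stars, 3-stars and 3-paths leave an error tending to zero.

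## 1 INTRODUCTION

### 1.1 Motivation

This paper concerns networks that are drawn from an *exponential random graph model* (ERGM) and then observed with errors. Everitt (2012) fits such a latent ERGM by ABC, using the numbers of edges and 2-stars as summaries. These are sufficient for the directly observed model but not for the noisy one, and Everitt points out that the accuracy of the result is then hard to judge, even at zero tolerance. The same likelihood arises when noise is added to protect privacy (Karwa et al., 2017).

We ask whether some list of statistics, of length independent of the size of the network, carries all the information in a noisy ERGM. The likelihood is a sum over all latent graphs, so it has no evident factorisation. For Ising models, independent flips can even destroy the Gibbs property (van Enter et al., 2002). Nevertheless such a list exists, and it depends on neither the latent model nor the noise.

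### 1.2 Models

#### 1.2.1 Exponential Random Graphs

Let $F$ be a simple graph with $|F|$ vertices, none isolated, and $e(F)$ edges. For a symmetric $n\times n$ array $x$, let $t(F,x)$ be the average of $\prod_{ab\in F}x_{\phi(a)\phi(b)}$ over injective maps $\phi$. For a symmetric kernel $W$ on $[0,1]^2$, let $t(F,W)$ be the corresponding integral. We write $\bar x=t(K_2,x)$ and $\bar W=t(K_2,W)$.

Let $\mathcal P_M$ be the space of *graph polynomials* $H=\sum_{|F|\le M}\beta_Ft(F,\cdot)$, with additive constants ignored. Orders of magnitude for graph polynomials refer to their coefficients, with $M$ fixed. The ERGM defined by $H$ is
$$\mu_H(x)\propto\exp\{n^2H(x)\}.$$

A *graphon* is a symmetric kernel with values in $[0,1]$. Put $I(u)=u\log u+(1-u)\log(1-u)$ and $\Psi_H(W)=H(W)-\frac12\iint I(W)$. We call $H$ *stable*, with *density* $p=p_H\in(0,1)$, if for some $\delta>0$ and all graphons $W$,
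$$\Psi_H(W)\le\Psi_H(p)-\delta\|W-p\|_2^2.\tag{1}$$

Appendix A verifies (1) for sufficiently weak interactions of any sign. It also does so at any interaction strength for ferromagnetic models ($\beta_F\ge0$ for $F\ne K_2$) and for models built from stars with any signs, provided that the scalar function $u\mapsto\Psi_H(u)$ has a unique maximiser, with negative second derivative.

#### 1.2.2 Noisy Observations

Given $x\sim\mu_H$, each absent edge is inserted with probability $\alpha$ and each present edge is deleted with probability $\beta$, independently. We write $P_\theta$ for the law of the resulting graph $y$, where $\theta=(H,\alpha,\beta)$. Let $\Theta$ be the set of $\theta$ with $H\in\mathcal P_M$ stable and $\alpha+\beta<1$. All our results allow the latent polynomial to be $H_n=H+O(1/n)$, which covers the other usual normalisations of subgraph counts.

### 1.3 Inference

#### 1.3.1 Results

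For measures, $\|\cdot\|$ denotes total variation distance. For $k\ge4$ define the graph polynomial
$$B(W)=t(K_{1,2k},W-\bar W)+t(C_{2k},W-\bar W).$$

**Theorem 1.** *Let $k\ge4$, let $\mathcal K\subset\Theta$ be compact and let $\Lambda$ be a sufficiently large constant. For $\theta\in\mathcal K$ put $p'=\alpha+(1-\alpha-\beta)p_H$. There are $G\in\mathcal P_k$ and $G_n=G+O(1/n)$ in $\mathcal P_k$ such that*
$$H'_n(y)=G_n(y)-\Lambda(\bar y-p')^{2k}-\Lambda B(y)\tag{2}$$
*is within $O(1/n)$ of a stable polynomial with density $p'$, and*
$$\|P_\theta-\mu_{H'_n}\|=O(n^{-(k-3)/2}).$$
*The bounds are uniform on $\mathcal K$, and $G$ is given by the differential equation (8).*

For a prior $\pi$ and a summary $S$, ABC at zero tolerance targets $\pi(\cdot\mid S(y))$. We measure its error by
$$\mathrm{err}_n(S)=\mathbb E\,\|\pi(\cdot\mid y)-\pi(\cdot\mid S(y))\|,$$
where $y$ follows the prior predictive distribution. The *$k$-census* lists the number of induced $k$-vertex subgraphs of each isomorphism type.

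**Theorem 2.** *Let $S$ be the $k$-census, $k\ge4$. Then $\mathrm{err}_n(S)\to0$ for every prior on $\Theta$. If the prior has compact support in $\Theta$, then $\mathrm{err}_n(S)=O(n^{-(k-3)/2})$.*

Now take Everitt's model in the dense scaling. The latent law is proportional to $\exp\{\theta_1S_1(x)+\theta_2S_2(x)/n\}$, where $S_1$ and $S_2$ count edges and 2-stars. The error rates are $\alpha=\beta=1/(1+e^{2\theta_y})$, with $\theta_y>0$. This model is stable except on the ray $\theta_2=-\theta_1\ge2$.

**Theorem 3.** *In the latent two-star model, let the prior on $(\theta_1,\theta_2,\theta_y)$ have a Lebesgue density.*

*(a) If $S$ counts edges, 2-stars, 3-stars and paths with three edges, then $\mathrm{err}_n(S)\to0$. The error is $O(n^{-1/2})$ if the prior has compact support in $\Theta$.*

*(b) If, for each $n$, $S$ is any function of the labelled degree sequence and the number of triangles, then $\liminf_n\mathrm{err}_n(S)>0$. This includes $(S_1,S_2)$ and the 3-census.*

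*(c) At every stable parameter, $P_\theta$ is mutually contiguous with a noiseless two-star model.*

#### 1.3.2 Earlier Work and Outline

Grelaud et al. (2009) exploit exact sufficiency in ABC for directly observed random fields. The large-sample theory of ABC (Frazier et al., 2018; Li and Fearnhead, 2018) takes the summaries as given. Chang et al. (2022) study unknown error rates with the latent graph treated as a parameter, and use replicates to estimate them.

The closest probabilistic results concern noiseless ERGMs. Chatterjee and Diaconis (2013) give the variational principle behind (1), and Mukherjee and Xu (2023) show that both two-star parameters can be estimated consistently. Poincaré inequalities are known under Dobrushin conditions (Sambale and Sinulis, 2020), for subcritical ferromagnets (Ganguly and Nam, 2024) and for small signed perturbations of these (Liu et al., 2026). The last paper also expands the likelihood for parameter changes of order $1/n$, where only the edge count matters. Fang et al. (2025) and Winstein (2026) obtain second-order approximations involving 2-stars and triangles. We know of no earlier result on closure under noise, or on sufficiency for latent ERGMs.

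Our approach is to add the noise gradually and follow the law of the graph with a path of ERGMs. There are three difficulties.

1. **The path leaves the ferromagnetic and weakly dependent regimes,** so we need a variance inequality for all stable models.
2. **Noise creates interactions on arbitrarily many vertices,** and these must be absorbed into those on few vertices.
3. **Discarding interactions may destroy stability,** which is why (2) contains the terms in $\Lambda$.

Section 2 deals with these and proves Theorem 1. Section 3 deduces Theorem 2, and section 4 treats the two-star model. The longer supporting proofs are in the appendices. Throughout, $n$ is large and the constants $c,C>0$ may change from line to line.

## 2 LATENT ERGMS AS ERGMS

### 2.1 Centred Coordinates

For $p\in(0,1)$ put $q=1-p$, $v=pq$ and $\ell=\log(p/q)$. Every graph polynomial has a unique expansion $H=\sum_Fc_F\,t(F,\cdot-p)$, valid for both graphs and graphons. These centred counts are the basis used by Janson (1994) for independent edges. Let $[H]_p\in\mathcal P_k$ be the part with $|F|\le k$.

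Write $U=W-p$, let $d=U1$ be its degree function, and put $I_p(u)=I(p+u)-I(p)-\ell u\ge2u^2$. If $H$ is stable with density $p$ then $c_{K_2}=\ell/2$. Whenever $c_{K_2}=\ell/2$,
$$\Psi_H(W)-\Psi_H(p)=\sum_{e(F)\ge2}c_Ft(F,U)-\tfrac12\iint I_p(U).\tag{3}$$
Let $2K_2$ denote two disjoint edges, and set $\kappa=2vc_{K_{1,2}}$ and $\lambda=4v(c_{K_{1,2}}+c_{2K_2})$. The two-edge terms of (3) sum to
$$\frac{\kappa}{2v}\int(d-\bar U)^2+\frac{\lambda}{4v}\bar U^2.\tag{4}$$
Since $I_p(u)\sim u^2/2v$, testing (1) on small kernels $U(z,z')=f(z)+f(z')$ shows that stability implies $\kappa,\lambda<1$.

Let $B_p=B+(\bar W-p)^{2k}$. Centred at $p$, both $B_p$ and $\partial B_p/\partial p$ involve only graphs with at least $2k$ vertices. Appendix A proves the following.

**Lemma 1.** *(a) The stable polynomials form an open subset of $\mathcal P_M$, on which $p_H$ is smooth.*

*(b) If $c_{K_2}=\ell/2$ and $\kappa,\lambda<1$, then $H-\Lambda B_p$ is stable with density $p$ for all large $\Lambda$, uniformly on compact sets of such $(H,p)$.*

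### 2.2 Projection onto Small Subgraphs

Let $\partial_ef$ be the value of $f$ with $x_e=1$ minus its value with $x_e=0$, and let $\partial_A=\prod_{e\in A}\partial_e$. Under $\mu_H$, the conditional probability $p_e$ of edge $e=ij$ has log odds
$$h_{ij}=n^2\partial_{ij}H=\frac n{n-1}\sum_Fc_F\sum_{(a,b)}t_{ij}(F-ab,x-p).\tag{5}$$
Here $(a,b)$ runs over the oriented edges of $F$, and $t_{ij}$ is the injective average with the *roots* $a,b$ sent to $i,j$. A rooted average changes by $O(1/n)$ when an edge adjacent to $ij$ is flipped, and by $O(n^{-2})$ when a disjoint edge is flipped.

We will often use a *gluing rule*. A product of averages, rooted or not, equals the average for the graph obtained by gluing along the roots, plus terms due to coincident vertices. Those terms have total weight $O(1/n)$, and they are again subgraph averages because $x_e^2=x_e$.

In the rest of this subsection, $H$ ranges over a compact set of stable polynomials, $p=p_H$, and expectations are under $\mu_H$. Appendix B proves our main tool.

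**Proposition 1.** *For every function $f$ of the graph,*
$$\operatorname{Var}f\le C\sum_e\mathbb E(\partial_ef)^2+e^{-cn}\|f\|_\infty^2.$$

**Lemma 2.** *(a) For each fixed edge set $A$, $\mathbb E\prod_{e\in A}x_e=p^{\#A}+O(1/n)$. Hence $\mathbb E\prod_{e\in A}(x_e-p)=O(1/n)$ if $A\neq\emptyset$.*

*(b) If $\sum_e(\partial_ef)^2\le1$ everywhere, then $\mathbb E|f-\mathbb Ef|^j\le C_j$ for each $j$.*

For one edge in a ferromagnetic model, (a) is due to Fang et al. (2025) and Winstein (2026).

*Proof.* (a) Fix $e\in A$. Conditioning on the other edges, and averaging over relabellings that fix the ends of $e$, gives $\mathbb E\prod_Ax=\mathbb E[p_e\,t_e(A-e,x)]$. Both factors have variance $O(1/n)$ by Proposition 1. By induction, $\mathbb E\prod_Ax=\bar p^{\,\#A}+O(1/n)$, where $\bar p=\mathbb Ex_e$.

Also $\operatorname{Var}h_e=O(1/n)$. So $\bar p=\Gamma(\bar p)+O(1/n)$, where $\Gamma(u)$ is the logistic function of $2\,dH(u)/du$. We have $\Gamma(p)=p$ and $\Gamma'(p)=\lambda<1$, and $\bar p\to p$ by (13) in Appendix B. Thus $\bar p=p+O(1/n)$.

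(b) Take $\mathbb Ef=0$, so that $|f|\le n$. Proposition 1 applied to $f^j$ gives $\mathbb Ef^{2j}\le(\mathbb Ef^j)^2+C_j\mathbb E(1+|f|)^{2j-2}$. Now use induction on $j$. ∎

For a graph polynomial $Q$ with coefficient norm $|Q|$, and a copy $A$ of $F$, define
$$w_F(Q)=\frac{n(n-1)\cdots(n-|F|+1)}{|\mathrm{Aut}\,F|}\;\mathbb E\,\partial_AQ.$$

**Lemma 3.** *We have $w_F(Q)=c_F(Q)+O(|Q|/n)$, where $c_F(Q)$ is the coefficient of $Q$ centred at $p$, and*
$$\operatorname{Var}(n^2Q)\le C\sum_Fn^{4-|F|}w_F(Q)^2+e^{-cn}|Q|^2.\tag{6}$$
*There is a linear map $\Pi_H$ into $\mathcal P_k$, continuous in $H$, such that*
$$\Pi_HQ=[Q]_p+O(|Q|/n),\qquad\operatorname{Var}\big(n^2(Q-\Pi_HQ)\big)\le C|Q|^2n^{3-k}.$$

*Proof.* The derivative $\partial_At(F',x-p)$ is a sum over the $O(n^{|F'|-|F|})$ embeddings of $F'$ that cover $A$. Each contributes the product of $x_e-p$ over its remaining edges. By Lemma 2, this product has mean $O(1/n)$ unless it is empty, which happens exactly when $F'\cong F$. This proves the first claim.

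Apply Proposition 1 to $f=n^2Q$, then to each $\partial_ef$, and so on. The process ends because $f$ has bounded degree, and it gives
$$\operatorname{Var}f\le C\sum_{A\neq\emptyset}(\mathbb E\partial_Af)^2+e^{-cn}|Q|^2.$$
There are $O(n^{|F|})$ copies of $F$, so (6) follows.

On $\mathcal P_k$, the map $(c_F)\mapsto(w_F)$ is the identity plus $O(1/n)$. We may therefore define $\Pi_HQ$ by requiring $w_F(Q-\Pi_HQ)=0$ for all $|F|\le k$. The remaining claims follow from the first two. ∎

### 2.3 The Noise Flow

Let each edge jump independently from 0 to 1 at rate $r_0$ and from 1 to 0 at rate $r_1=1-r_0$. Our observation model is this process at time $s_*=-\log(1-\alpha-\beta)$, with $r_0=\alpha/(\alpha+\beta)$; if $s_*=0$, any $r_0$ will do. Its generator $\mathcal A$ satisfies
$$\Phi_H(x):=\frac{(\mu_H\mathcal A)(x)}{\mu_H(x)}=\sum_e\Big\{x_e(r_0e^{-h_e}-r_1)+(1-x_e)(r_1e^{h_e}-r_0)\Big\}.$$

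Let $H$ be stable and put $g_e=h_e-\ell$. Replace $e^{\pm g_e}$ by its Taylor polynomial of degree $k$. By the gluing rule, this turns $\Phi_H$ into $n^2Q_{H,n}$ plus a constant, for a graph polynomial $Q_{H,n}=Q_H+O(1/n)$ with $Q_H$ smooth in $H$. The variable $g_e$ is bounded, and Lemma 2 gives $\mathbb E|g_e|^{k+1}=O(n^{-(k+1)/2})$. Hence
$$\mathbb E\,|\Phi_H-n^2Q_{H,n}-\text{const}|=O(n^{-(k-3)/2}).\tag{7}$$

To write $Q_H$ explicitly, let $g$ be the graphon version of $g_{ij}$, namely the sum in (5) over $e(F)\ge2$ with $U$ in place of $x-p$. Put
$$\dot p=r_0q-r_1p,\quad\omega=r_0q+r_1p,\quad\gamma=\frac{r_0q}p+\frac{r_1p}q,\quad\zeta=\frac{r_0q}p-\frac{r_1p}q.$$
Then
$$Q_H=\frac{\dot p}{2v}\bar U+\frac12\iint\big\{(\omega+\zeta U)(\cosh g-1)-(\dot p+\gamma U)\sinh g\big\},$$
with both series stopped at degree $k$.

Now let $p=p(s)=r_0+(p_H-r_0)e^{-s}$, whose derivative is $\dot p$. Consider a path
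$$G_s=\tfrac12\ell(s)\,t(K_2,\cdot)+\sum_{e(F)\ge2,\ |F|\le k}c_F(s)\,t(F,\cdot-p(s)),\qquad G_0=[H]_{p_H}.$$
In $\dot G_s$, the motion of $p(s)$ contributes $\frac{\dot p}{2v}\bar U-\frac{\dot p}2\iint g$, where $g$ is now computed from $G_s$. Also $\frac12\iint Ug=\sum e(F)c_Ft(F,U)$. We therefore define the $c_F(s)$ by
$$\sum_F\big(\dot c_F+\gamma e(F)c_F\big)t(F,U)=\frac12\Big[\iint\big\{(\omega+\zeta U)(\cosh g-1)-(\dot p+\gamma U)(\sinh g-g)\big\}\Big]_p.\tag{8}$$

**Lemma 4.** *Equation (8) has a unique solution for all $s\ge0$. With $\rho^2=e^{-2s}v(0)/v(s)\in(0,1]$,*
$$\frac{\kappa(s)}{1-\kappa(s)}=\rho^2\frac{\kappa(0)}{1-\kappa(0)},\qquad\frac{\lambda(s)}{1-\lambda(s)}=\rho^2\frac{\lambda(0)}{1-\lambda(0)},\tag{9}$$
*and $\kappa(s),\lambda(s)<1$.*

*Proof.* Let $d_1,d_2$ denote $d$ evaluated at the two roots. The part of $g$ linear in $U$ is $(\kappa/v)(d_1+d_2-2\bar U)+(\lambda/v)\bar U$. Comparing two-edge terms with (4) shows that $a=\kappa/v$ and $a=\lambda/v$ both solve
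$$\dot a=-2\gamma a+\omega a^2.$$
If $a(0)=0$ then $a\equiv0$. Otherwise, the identities $\dot v=(\gamma-1)v$ and $\omega=(\gamma+1)v$ show that $1/a-v$ has logarithmic derivative $2\gamma$, so it is proportional to $e^{2s}v^2$. This is (9). Since $\log\rho^2$ has derivative $-1-\gamma$, we have $\rho\le1$. Thus $\kappa(s)$ lies between $0$ and $\kappa(0)$, and likewise for $\lambda$.

Every term on the right of (8) glues rooted graphs arising from some $F_1,\dots,F_j$ with $j\ge2$. Its number of vertices is $\sum_i(|F_i|-2)$ plus the number of non-isolated roots. A factor with $|F_i|=3$ has an edge at a root, and at both roots if $F_i=K_3$. So the term has at least $|F_1|$ vertices, with equality only if $j=2$ and $F_2\in\{K_{1,2},2K_2\}$.

Consequently, once $c_{K_{1,2}}$, $c_{2K_2}$ and the coefficients on fewer than $m$ vertices are known, the remaining coefficients on $m$ vertices solve an inhomogeneous linear system. Induction on $m$ completes the proof. ∎

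### 2.4 Proof of Theorem 1

We project the exact evolution onto a finite-dimensional exponential family, in the spirit of the projection filter of Brigo et al. (1998). A preliminary time interval $[-1,0]$ removes the large subgraphs from $H$. Put $G_s=G_0$ for $s<0$, and
$$N_s=\begin{cases}-s(H-G_0)-(1+s)\Lambda B_{p_H},&-1\le s\le0,\\-\Lambda B_{p(s)},&0\le s\le s_*.\end{cases}$$
For $s\ge0$, the polynomial $G_s+N_s$ is stable with density $p(s)$ by Lemmas 1 and 4, and one $\Lambda$ serves for all of $\mathcal K$. For $s<0$ it is a convex combination of two stable polynomials with density $p_H$, so it is stable with that density.

The path $G_s$ solves
$$\dot G_s=V(s,G_s),\qquad V(s,G)=\big[\mathbf 1_{s>0}Q_{G+N_s}-\dot N_s\big]_{p_{G+N_s}}.$$
Indeed, $[\dot N_s]_p=0$ along the path. For $s>0$, every term that $N_s$ contributes to $Q$ has at least $2k-2>k$ vertices, so the equation reduces to (8). By Lemma 1, $V$ is defined and Lipschitz in $G$ on a closed tube of fixed radius around the path.

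Define $N^n_s$ in the same way as $N_s$, using $H_n$ in place of $H$ and the function $B(x)+(\bar x-p)^{2k}$ in place of $B_p$. By the gluing rule, $N^n_s$ and $\dot N_s^n$ are graph polynomials within $O(1/n)$ of $N_s$ and $\dot N_s$. Put $H^n_s=G^n_s+N^n_s$, where
$$\dot G^n_s=\Pi_{H^n_s}\big(\mathbf 1_{s>0}Q_{H^n_s,n}-\dot N^n_s\big),\qquad G^n_{-1}=G_0.$$
On each of the two time intervals this vector field is continuous in the tube, and by Lemma 3 it is within $O(1/n)$ of $V$. Peano's theorem and Gronwall's inequality give a solution on $[-1,s_*]$ with $G^n_s=G_s+O(1/n)$.

Let $\nu_s=\mu_{H^n_s}$ and $Z_s=n^2\dot H^n_s-\mathbf 1_{s>0}\Phi_{H^n_s}$. As $\Phi_{H^n_s}$ has mean zero under $\nu_s$,
$$\dot\nu_s-\mathbf 1_{s>0}\,\nu_s\mathcal A=(Z_s-\mathbb E_{\nu_s}Z_s)\,\nu_s.$$
Lemma 3 and (7) give $\mathbb E_{\nu_s}|Z_s-\mathbb E_{\nu_s}Z_s|=O(n^{-(k-3)/2})$. Now differentiate $\nu_s\exp\{(s_*-\max(s,0))\mathcal A\}$, which runs from $P_\theta$ to $\nu_{s_*}$. Markov kernels contract total variation, so
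$$\|P_\theta-\nu_{s_*}\|\le\int_{-1}^{s_*}\mathbb E_{\nu_s}|Z_s-\mathbb E_{\nu_s}Z_s|\,ds=O(n^{-(k-3)/2}).$$
Take $G=G_{s_*}$ and $G_n=G^n_{s_*}$. All bounds are uniform, because $(H,r_0,s_*)$ ranges within a compact set. ∎

## 3 APPROXIMATE BAYESIAN COMPUTATION

Let $\bar P=\int P_\theta\,\pi(d\theta)$. Let $\tilde P_\theta$ be the law obtained by drawing $S$ under $P_\theta$, and then drawing $y$ from $\bar P(\cdot\mid S)$. By Bayes' theorem,
$$\mathrm{err}_n(S)=\int\|P_\theta-\tilde P_\theta\|\,\pi(d\theta).\tag{10}$$

Suppose that a family $\nu_\theta$ has a common conditional law $K(\cdot\mid S)$. Define $P^K_\theta$ in the same way as $\tilde P_\theta$, with $K$ in place of $\bar P(\cdot\mid S)$. Then $\|P_\theta-P_\theta^K\|\le2\|P_\theta-\nu_\theta\|$. Moreover,
$$\int\|\tilde P_\theta-P^K_\theta\|\,d\pi=\Big\|\bar P-\int P^K_\theta\,d\pi\Big\|\le\int\|P_\theta-P^K_\theta\|\,d\pi.$$
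It follows that
$$\mathrm{err}_n(S)\le4\int\|P_\theta-\nu_\theta\|\,\pi(d\theta).\tag{11}$$

*Proof of Theorem 2.* The first two terms of (2) are functions of the $k$-census, and the third does not depend on $\theta\in\mathcal K$. So the census is exactly sufficient for the family $\nu_\theta=\mu_{H'_n}$, and (11) gives the stated rate.

For a general prior, choose $\mathcal K$ with $\pi(\mathcal K)>1-\varepsilon$, and let $\nu_\theta$ be a fixed member of the family when $\theta\notin\mathcal K$. Then $\limsup_n\mathrm{err}_n(S)\le4\varepsilon$. ∎

## 4 APPLICATION TO THE TWO-STAR MODEL

### 4.1 The Interaction Created by Noise

Here $H=\frac12\theta_1t(K_2,\cdot)+\frac12\theta_2t(K_{1,2},\cdot)$ and $\kappa=v\theta_2$. In terms of $m=2p-1$, the scalar stationarity equation is
$$\theta_1+\theta_2+\theta_2m=2\operatorname{artanh}m.$$
If $\theta_1+\theta_2\neq0$, the maximiser is the unique root having the sign of $\theta_1+\theta_2$, and it is non-degenerate. If $\theta_1+\theta_2=0$, stability holds exactly when $\theta_2<2$. The stable parameters therefore correspond bijectively to the pairs $(m,\kappa)$ with
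$$\kappa<\frac{(1-m^2)\operatorname{artanh}m}{2m},$$
where the bound is read as $1/2$ at $m=0$. This bound is positive and decreasing in $|m|$.

Let $\tau=\tanh\theta_y=e^{-s_*}$. Noise sends $(m,\kappa)$ to $(m',\kappa')$, where $m'=\tau m$ and $\kappa'$ is given by (9). Since $|m'|\le|m|$ and $\kappa'$ lies between $0$ and $\kappa$, there is a stable *noiseless* two-star model $\mu_*$ with parameters $(m',\kappa')$.

Take $k=4$. Equation (8) preserves the span of forests. To see this, note that deleting an edge from a forest leaves its two roots in different components. Gluing preserves this property, and restoring the root edge then closes no cycle. Thus $G$ involves only $K_2$, $K_{1,2}$, $2K_2$, $K_{1,3}$ and the three-edge path $P_4$.

Put $a=\kappa/v$. The terms of $g$ that can produce $P_4$ are $a(d_1+d_2)$ and $2c_{P_4}\{(Ud)_1+(Ud)_2\}$, so
$$\dot c_{P_4}=(2\omega a-3\gamma)c_{P_4}+\tfrac12\zeta a^2,\qquad c_{P_4}(0)=0.$$
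This is solved by $c_{P_4}=a^2z$, where $\dot z=\gamma z+\zeta/2$ and $z(0)=0$. Using $\gamma(q-p)=\zeta-2\dot p$, we find $z=\frac12\{m(s)-m(0)e^sv(s)/v(0)\}$. At time $s_*$, with $v'=p'(1-p')$, the coefficient is
$$c(\theta)=-\frac{m'}2\Big(\frac{\kappa'}{v'}\Big)^2\frac{1-\tau^2}{\tau^2-m'^2}.\tag{12}$$
For fixed $(m',\kappa')$ with $m'\kappa'\ne0$, this is strictly monotone in $\tau$.

The corresponding statistic measures degree assortativity. With $D_i=\sum_{j\ne i}(y_{ij}-p')$, put
$$R=n^{-2}\sum_{i\ne j}D_i(y_{ij}-p')D_j.$$
By the gluing rule, $R/n^2$ is the graph polynomial $t(P_4,\cdot-p')+O(1/n)$. Let $T$ be the number of triangles. Appendix C proves the following.

**Proposition 2.** *There is $u>0$ such that, for all large $n$ and every real function $f$,*
$$\big|\mathbb E_{\mu_*}e^{iu\{R-f(D,T)\}}\big|\le3/4.$$

### 4.2 Proof of Theorem 3

We use the standard identity that the two Kullback–Leibler divergences between $\mu_H$ and $\mu_{H+Q}$ sum to $\int_0^1\operatorname{Var}_{\mu_{H+sQ}}(n^2Q)\,ds$. In both applications below, the whole segment is stable with density $p'+O(1/n)$, so Lemma 3 applies uniformly.

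*Part (a).* Let $Q$ be $G_n-G$, centred at $p'$, with its $K_2$ term removed. Then $w_{K_2}(Q)=O(n^{-2})$ and every other $w_F(Q)$ is $O(1/n)$, so $\operatorname{Var}(n^2Q)=O(1/n)$. By Pinsker's inequality, deleting $Q$ from (2) changes the law by $O(n^{-1/2})$.

What remains of $G_n$ involves only the five forests above. The number of copies of $2K_2$ is $\binom{S_1}2-S_2$, so the four stated counts determine all five. Now apply (11) as in Theorem 2.

*Part (c).* Let $\nu_\theta=\mu_{H'_n}$, and let $Q$ be the difference between the polynomials of $\nu_\theta$ and $\mu_*$. Its centred coefficients on at most three vertices are $O(1/n)$, so (6) gives $\operatorname{Var}(n^2Q)=O(1)$. Both divergences are therefore bounded, which implies mutual contiguity. Theorem 1 transfers this to $P_\theta$.

*Part (b).* Take the same $Q$. Subtract $c(\theta)R$ from $n^2Q$, then its centred $2K_2$ and $K_{1,3}$ terms, and finally the multiple of the edge count that makes $w_{K_2}$ vanish under $\mu_*$. The remainder has $w_F=O(1/n)$ for $|F|\le4$, so its variance is $O(1/n)$. Apart from $R$, everything subtracted is a function of the degrees. Hence, in $\mu_*$-probability,
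$$\log(\nu_\theta/\mu_*)=c(\theta)R+f_{\theta,n}(D)+o(1).$$

Suppose that $\mathrm{err}_n(S)\to0$ along a subsequence. By (10), along a further subsequence $\|P_\theta-\tilde P_\theta\|\to0$ for $\pi$-almost every $\theta$, and so on a set of positive Lebesgue measure. On the stable parameters, the map $\theta\mapsto(m',\kappa',\tau)$ is a diffeomorphism onto its image. By Fubini's theorem, the set contains points $\theta,\vartheta$ with the same $(m',\kappa')$, with $m'\kappa'\neq0$, and with different $\tau$. They share the same $\mu_*$, and $c(\theta)\ne c(\vartheta)$ by (12).

By Theorem 1 and contiguity, $\tilde P_\theta/\nu_\theta$ and $\tilde P_\vartheta/\nu_\vartheta$ tend to 1 in $\mu_*$-probability. But $\tilde P_\theta/\tilde P_\vartheta$ is a function of $S$. So $\{c(\theta)-c(\vartheta)\}R$ differs from a function of $(D,T)$ by a quantity tending to zero in $\mu_*$-probability. This contradicts Proposition 2. ∎

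## 5 DISCUSSION

Inequality (6) explains the number four. A centred interaction on $j$ vertices contributes variance of order at most $n^{4-j}$ to the log-likelihood. Noise creates interactions beyond those in the latent model, and only those on five or more vertices are negligible in general.

In the two-star model, no test on a single network can consistently detect the noise, by Theorem 3(c). The network still carries a non-vanishing amount of information about it, part of which lies in the assortativity (12). ABC with edges and 2-stars discards that part.

The results are asymptotic and concern dense graphs and zero tolerance. They give no numerical guarantee for a network as small as the Florentine one analysed by Everitt (2012). Stability excludes critical points, phase coexistence and non-constant maximisers. We have not shown that the exponent in Theorem 2 is optimal.

## Appendix A: Stable Models

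*Proof of Lemma 1(a).* Let $H$ be stable and let $H'$ be near $H$. The implicit function theorem gives a critical point $p'$ of the scalar function $\Psi_{H'}$, near $p$ and smooth in $H'$.

Fix a small $\varepsilon$, and take $H'$ so close to $H$ that $p\ge(1-\varepsilon)p'$ and $1-p\ge(1-\varepsilon)(1-p')$. If $p'+U$ is a graphon, then so is $p+(1-\varepsilon)U$. Comparing second derivatives gives $I_{p'}(u)\ge I_p((1-\varepsilon)u)$. Also $|t(F,U)|\le\|U\|_2^2$ whenever $e(F)\ge2$. For $H'$ close enough, (3) and (1) now yield
$$\Psi_{H'}(p'+U)-\Psi_{H'}(p')\le\{-\delta(1-\varepsilon)^2+C\varepsilon\}\|U\|_2^2.\qquad∎$$

*Proof of Lemma 1(b).* We first show that if $e(F)\ge3$ and $F$ is not a star, then
$$|t(F,U)|\le\|U\|_{\rm op}\|U\|_2^2.$$
Estimates of this kind appear in Lovász (2011). Suppose some edge has both ends of degree at least two. Integrate over those two ends using the operator norm, retain one further edge at each end, and apply the Cauchy–Schwarz inequality. If there is no such edge, $F$ is a union of at least two stars, and $|t(F,U)|\le\|d\|_2^3$, which is enough. Stars with at least three edges contribute at most $\int|d|^3$.

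Let $\bar\kappa=\max(\kappa,\lambda,0)<1$ and $Y=d_1+d_2-\bar U$. Then $\iint YU=\|Y\|_2^2$, and (4) is at most $\bar\kappa\|Y\|_2^2/4v$. Legendre duality gives $I_p(u)\ge tu-vt^2/2-C|t|^3$ for bounded $t$. Taking $t=Y/v$,
$$\iint I_p(U)\ge\|Y\|_2^2/2v-C\int|d|^3.$$
Therefore (3) is at most
$$-(1-\bar\kappa)\|U\|_2^2+C\int|d|^3+C\|U\|_{\rm op}\|U\|_2^2.$$
For any $\varepsilon>0$, the last two terms total at most $\varepsilon\|U\|_2^2+C_\varepsilon(\int d^{2k}+\|U\|_{\rm op}^{2k})$. Finally, $B_p(W)\ge c(\int d^{2k}+\|U\|_{\rm op}^{2k})$, because $t(C_{2k},\cdot)$ is the sum of the $2k$-th powers of the eigenvalues. Choose $\varepsilon<1-\bar\kappa$ and then $\Lambda$ large. ∎

*The examples in section 1.2.* Models with independent edges are stable, so Lemma 1(a) covers weak interactions. In the other two cases, the scalar hypothesis gives $\Psi_H(u)\le\Psi_H(p)-\delta(u-p)^2$.

For ferromagnets, Hölder's inequality gives $t(F,W)\le\iint W^{e(F)}$, as in Chatterjee and Diaconis (2013). Integrating the scalar bound then gives (1).

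For star models, let $D=W1$. Since $I''\ge4$, we have $\Psi_H(W)\le\int\Psi_H(D(z))\,dz-\iint(W(z,z')-D(z))^2$, and (1) follows again.

## Appendix B: A Variance Inequality for Stable Models

This appendix proves Proposition 1. We use the Bochner method of Boudou et al. (2006), in a form that retains the signs of the interactions, as in Göbel et al. (2026) and Wang (2026). The latter also uses a two-spin estimate. The extra difficulty here is that the required curvature bound fails on some graphs.

By compactness, it suffices to treat $\mu=\mu_{H_n}$ with $H_n\to H$ stable. Centre at $p=p_H$. Let $\chi=x-p$ with zero diagonal, and put
$$\|\chi\|=\|\chi\|_{\rm op}/n,\qquad d_i=\frac1n\sum_j\chi_{ij},\qquad\varphi(d)=\sum_{j\ge2}c_{K_{1,j}}d^j.$$

Theorem 3.2 of Chatterjee and Diaconis (2013) states that, for a bounded cut-continuous Hamiltonian, the probability of lying more than a fixed cut distance from the maximisers of $\Psi_H$ is at most $Ce^{-cn^2}$. A uniform $o(n^2)$ change in the exponent preserves this. For kernels bounded by one, $\|U\|_{\rm op}^4\le t(C_4,U)\le4\|U\|_\square$. Hence for each $\eta>0$,
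$$\mu(\|\chi\|>\eta)\le e^{-c(\eta)n^2}.\tag{13}$$

We also use a *counting bound*. Suppose that a simple graph has some vertices pinned, and has an edge with both ends unpinned. Then the average of $\prod\chi$ over the unpinned vertices has modulus at most $\|\chi\|+O(1/n)$. To see this, fix all vertices except those two ends, which leaves a bilinear form in bounded vectors.

**Step 1: degrees.** Apply (1) to the kernel $U$ that equals $d$ when either argument lies in $[0,t]$, and is zero elsewhere. Dividing by $t$ and letting $t\to0$ gives $\varphi(d)\le I_p(d)-2\delta d^2$.

Condition on the graph away from vertex 1, and suppose that its norm is at most $\eta$. By the counting bound, the edges at vertex 1 have the Bernoulli$(p)$ product law tilted by $\exp\{n\varphi(d_1)+O(\eta n)+o(n)\}$. For $\eta$ small in terms of $\varepsilon$, Stirling's formula and (13) give
$$\mu(\max_i|d_i|>\varepsilon)\le e^{-c(\varepsilon)n}.$$

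Let $K=1+\max_{[-1,1]}|\varphi''|$ and $\psi(d)=K\varepsilon^{-1}(|d|-\varepsilon)_+^3$. Let $\mu^\flat$ be proportional to $\mu\exp\{-n\sum_i\psi(d_i)\}$. Then $\|\mu-\mu^\flat\|\le e^{-cn}$ and $\mu^\flat\le2\mu$, so (13) holds for $\mu^\flat$. It suffices to prove the proposition for $\mu^\flat$.

From now on, expectations and conditional probabilities $p_e$ refer to $\mu^\flat$. Put $v_e=p_e(1-p_e)$ and $J_{ee'}=\partial_e\partial_{e'}\log\mu^\flat$. For fixed $\varepsilon$, the $v_e$ are bounded away from zero and $\sum_{e'}J_{ee'}^2=O(1/n)$.

**Step 2: the Hessian.** We claim that for small $\varepsilon$ there is $c_0>0$ such that, whenever $\|\chi\|\le\varepsilon^4$,
$$\sum_{e\ne e'}J_{ee'}w_ew_{e'}\le(1-2c_0)\sum_ew_e^2/v_e\quad\text{for all vectors }w.\tag{14}$$
In this step the implied constants do not depend on $\varepsilon$, and $n$ is large in terms of $\varepsilon$.

Put $a_i=\varphi''(d_i)-\psi''(d_i)$. Then $nJ_{ij,il}$ equals $a_i+o(1)$ plus a bounded combination of averages rooted at $i,j,l$, each containing an edge that avoids $i$. Regard one such average as a matrix $X$ in $(j,l)$. Up to $O(1/n)$, the quantity $n^{-4}\operatorname{tr}(XX^{\mathsf T})^2$ is the average for four glued copies, pinned only at $i$. The glued graph is simple, so the counting bound gives $\|X/n\|_{\rm op}=O(\varepsilon)$.

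For disjoint edges, $n^2J_{ee'}$ equals $8c_{2K_2}+o(1)$ plus rooted averages containing at least one edge, and the same trace argument applies. Set $s_i(w)=n^{-1/2}\sum_jw_{ij}$ and $s_0(w)=n^{-1}\sum_ew_e$. The left side of (14) is then
$$\sum_{i\ge1}a_is_i(w)^2+8c_{2K_2}s_0(w)^2+O(\varepsilon)|w|^2.\tag{15}$$

Call vertex $i$ *good* if $|d_i|\le2\varepsilon$. Good vertices have $a_i\le\kappa/v+O(\varepsilon)$, and bad vertices have $a_i\le0$. There are $O(\varepsilon^6n)$ bad vertices, since $\sum_id_i^2\le n\|\chi\|^2$.

Call edge $ij$ *good* if both ends are good and $|g_{ij}|\le(2K+1)\varepsilon$, where $g_{ij}=n^2\partial_{ij}H_n-\ell$. Good edges have $v_e=v+O(\varepsilon)$. Gluing two copies and using the counting bound gives $\sum_j(g_{ij}-\varphi'(d_i))^2=O(\varepsilon^4n)$. So each good vertex meets $O(\varepsilon^2n)$ bad edges, and there are $O(\varepsilon^2n^2)$ bad edges in all.

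Let $w'$ be $w$ restricted to the good edges, so that $s_i(w')=0$ at bad vertices. Drop the bad vertices from (15), and apply the Cauchy–Schwarz inequality to $w-w'$. This bounds (15) by
$$\frac\kappa v\sum_{i\ge1}s_i(w')^2+8c_{2K_2}s_0(w')^2+O(\varepsilon)|w|^2.$$
The quadratic form in $w'$ has eigenvalue $\lambda/v+o(1)$ on constant vectors. It has eigenvalue $\kappa/v+o(1)$ on vectors $(f_i+f_j)$ with $\sum f_i=0$, and eigenvalue zero on the orthogonal complement of these. As $\kappa,\lambda<1$, (14) follows. We now fix $\varepsilon$.

**Step 3: curvature.** The Gibbs sampler has generator $Lf=-\sum_e(x_e-p_e)\partial_ef$ and Dirichlet form $\mathcal E(f)=\sum_e\mathbb E[v_e(\partial_ef)^2]$. For $e\neq e'$, condition on all other edges and write $J=J_{ee'}$. We claim that
$$\mathbb E\big[\{(x_e-p_e)(x_{e'}-p_{e'})+Jv_ev_{e'}\}\,\partial_ef\,\partial_{e'}f\big]\ge-CJ^2\,\mathbb E[(\partial_ef)^2+(\partial_{e'}f)^2].\tag{16}$$

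The conditional law is proportional to $\exp(hx_e+h'x_{e'}+Jx_ex_{e'})$, with $h,h'$ bounded. Let $b,b'$ be the two means when $J=0$. We can write $\partial_ef=A+Z(x_{e'}-b')$ and $\partial_{e'}f=A'+Z(x_e-b)$.

The left side of (16) is a quadratic form in $(A,A',Z)$ with no $A^2$ or $A'^2$ term. Evaluating at $J=0$ shows that the coefficient of $Z^2$ is at least $c$, and that those of $AZ$ and $A'Z$ are $O(J)$. The coefficient of $AA'$ is $O(J^2)$, because
$$\mathbb E(x_e-p_e)(x_{e'}-p_{e'})=-(\partial_ep_{e'})\,\mathbb Ev_e=-J\,\mathbb Ev_ev_{e'}+O(J^2).$$
Minimising over $Z$ leaves at least $-CJ^2(A^2+A'^2)$. Since $A^2\le C\,\mathbb E(\partial_ef)^2$, and similarly for $A'$, this proves (16).

Assume $\|f\|_\infty\le1$. The diagonal terms of $\mathbb E(Lf)^2$ sum to $\mathcal E(f)$. Sum (16) over pairs, apply (14) with $w_e=v_e\partial_ef$, and use (13) for the graphs with $\|\chi\|>\varepsilon^4$. The result is
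$$\mathbb E(Lf)^2\ge c_0\mathcal E(f)-e^{-cn^2}.$$

Let $f_t=e^{tL}f$, so that $\|f_t\|_\infty\le1$. We have $\frac d{dt}\mathcal E(f_t)=-2\mathbb E(Lf_t)^2$ and $\frac d{dt}\operatorname{Var}f_t=-2\mathcal E(f_t)$. Integrating to $t=n^2$ gives, for $\tilde f=f_{n^2}$ and some $c_1>0$,
$$\operatorname{Var}f\le\mathcal E(f)/c_0+\operatorname{Var}\tilde f+e^{-c_1n^2},\qquad\mathcal E(\tilde f)\le e^{-c_1n^2}.\tag{17}$$

**Step 4: the remaining variance.** We use canonical paths (Jerrum and Sinclair, 1989). Join two graphs with $\|\chi\|\le\eta$ by changing coordinates in lexicographic order. Every intermediate graph has norm at most $4\eta$, because it takes a principal submatrix from one graph and the rest from the other, apart from one row and column. The same holds for the complementary graph, which makes the opposite choice in each coordinate. At each step, these two graphs determine the original pair.

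By the counting bound and $\sum_id_i^2\le n\|\chi\|^2$, the function $\log\mu^\flat$ varies by $O(\eta n^2)$ on $\{\|\chi\|\le4\eta\}$. The Cauchy–Schwarz inequality along the paths therefore gives
$$\operatorname{Var}\tilde f\le4\mu^\flat(\|\chi\|>\eta)+Cn^2e^{C\eta n^2}\mathcal E(\tilde f).$$
Choose $\eta$ with $C\eta<c_1/2$. Then $\operatorname{Var}\tilde f\le e^{-cn^2}$, and (17) proves the proposition. ∎

## Appendix C: Degrees and Triangles Do Not Determine Assortativity

This appendix proves Proposition 2. We condition on the exact integer $T$, so we need Fourier estimates at all frequencies, as in the local limit theorem of Gilmer and Kopparty (2016). All probabilities are under $\mu_*$.

**Step 1: switchings.** Fix disjoint pairs of vertices $A_1,\dots,A_N,B_1,\dots,B_N$, with $N=\lfloor n/4\rfloor$. Call a block $j=\{a,a'\}\times\{b,b'\}$, formed from an $A$-pair and a $B$-pair, *free* if its edges are exactly $ab,a'b'$ or exactly $ab',a'b$. Put $\sigma_j=1$ in the first case and $\sigma_j=-1$ in the second.

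Let $\mathcal F$ record which blocks are free, and all edges outside the free blocks. The degrees are $\mathcal F$-measurable and $\mu_*$ depends only on the degrees. So, given $\mathcal F$, the $\sigma_j$ are independent fair signs, and
$$R=\text{const}+\sum_jr_j\sigma_j,\qquad r_j=n^{-2}(D_a-D_{a'})(D_b-D_{b'}).$$
The count $T$ is quadratic in $\sigma$. Changing $\sigma_j$ from $-1$ to $1$ increases it by
$$\Delta_j=\sum_{z\notin\{a,a',b,b'\}}(y_{az}-y_{a'z})(y_{bz}-y_{b'z})=\Delta^0_j+\sum_{j'}q_{jj'}\sigma_{j'}.$$
The coefficients are $\mathcal F$-measurable integers with $|q_{jj'}|\le2$, and $q_{jj'}=0$ unless $j$ and $j'$ share exactly one pair. For $j'=\{a,a'\}\times\{z,z'\}$ we have $q_{jj'}=y_{bz}-y_{b'z}-y_{bz'}+y_{b'z'}$.

With probability at least $1/2$, the following hold.

1. $\sum_j\mathbb E[\Delta_j^2\mid\mathcal F]\le Cn^3$, $\ \max_j\mathbb E[\Delta_j^2\mid\mathcal F]\le n^{1.02}$ and $\max_j|r_j|\le n^{-0.98}$.
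2. $\sum q_{jj'}^2\ge cn^3$. Moreover, at least $cn$ blocks $j=A_i\times B_i$ with $i\le N/2$ are free and have $|q_{jj'}|=1$ for at least $cn$ free blocks $j'=A_i\times B_l$ with $l>N/2$.
3. $\sum_jr_j^2\ge c$.

For (1), both $D_a-D_{a'}$ and the sum defining $\Delta_j$ have mean zero by symmetry. By Lemma 2(b), each of their fixed moment norms is $O(\sqrt n)$, and Markov's inequality applies.

For (2), Lemma 2(a) shows that any fixed set of edges is asymptotically independent. By a second moment calculation, the proportion of index triples, or of pairs $(i,l)$, showing the required pattern converges in probability to a positive constant. The same is true of the proportion of free blocks.

For (3), consider the $m$ other vertices adjacent to exactly one of $a,a'$. With high probability $m\ge cn$. Condition on everything except which of $a,a'$ each of them joins. Then $z=D_a-D_{a'}$ has mass proportional to $\binom m{(m+z)/2}\exp(\theta_2^*z^2/4n)$, where $\theta_2^*$ is the two-star parameter of $\mu_*$. These masses are comparable over admissible $|z|\le\sqrt n$, so $\mathbb P(|z|\le\delta\sqrt n)\le C\delta+o(1)$. For small $\delta$, Markov's inequality shows that a positive proportion of blocks are free with $|r_j|\ge\delta^2/n$, with probability close to one.

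We now condition on an outcome of $\mathcal F$ satisfying (1)–(3). Fix $u\ge1$ and let $\phi(\xi)=\mathbb Ee^{i(\xi T+uR)}$. We shall show that, with $C$ independent of $u$,
$$n^{3/2}\int_{-\pi/2}^{3\pi/2}|\phi(\xi)|^2d\xi\le C/u+o(1).\tag{18}$$

**Step 2: frequencies $|\xi|\le n^{-0.9}$.** We integrate by parts in the manner of Tikhomirov (1980). Let $Z=\xi T+uR$. The coefficient of $\sigma_j$ in $Z$ is
$$Z_j=\xi\Delta_j/2+ur_j=b_j+(X\sigma)_j,\qquad X=\tfrac\xi2(q_{jj'}).$$
Put $s=\xi n^{3/2}$, $\Gamma=\sum_jZ_j^2$ and $V=\mathbb E\Gamma=|b|^2+\|X\|_{\rm HS}^2$. Properties (1)–(3) give $\sqrt V\ge c|s|$ and $\sqrt V\ge cu-C|s|$. Hence $V\ge c(s^2+u^2)$.

Average over $\sigma_j$ and use $|z\sin z-z^2\cos z|\le Cz^4$. Summing over $j$ gives
$$|\mathbb E\,\Gamma e^{iZ}|\le\mathbb E\Big|\sum_j\sigma_jZ_j\Big|+C\sum_j\mathbb EZ_j^4\le\sqrt{2V}+CVn^{-0.78}.$$
Here we used $\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2$ and $\max_j\mathbb EZ_j^2\le Cn^{-0.78}$.

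Since $\|X\|_{\rm op}\le Cn|\xi|$, we also have $\operatorname{Var}\Gamma\le4\|X\|_{\rm op}^2V\le CV^2/n$. Therefore
$$|\phi(\xi)|\le C(s^2+u^2)^{-1/2}+Cn^{-1/2}.$$
This range contributes at most $C/u+O(n^{-0.4})$ to (18).

**Step 3: frequencies within $n^{-0.9}$ of $\pi$.** The parity of each $\Delta_j$ does not depend on $\sigma$. If all are even, then $|\phi(\pi+\xi)|=|\phi(\xi)|$ and Step 2 applies. If some $\Delta_j$ is odd, averaging over $\sigma_j$ gives $|\phi(\pi+\xi)|\le\mathbb E|\sin Z_j|\le Cn^{-0.39}$. The contribution to (18) is then $O(n^{-0.18})$.

**Step 4: the remaining frequencies.** Condition on all signs except those of the diagonal blocks $j=A_i\times B_i$ in (2) and of the blocks $A_i\times B_l$ with $l>N/2$. The diagonal blocks share no pair, so averaging over their signs bounds $|\phi(\xi)|$ by
$$\mathbb E\prod_j|\cos(\xi\Delta_j/2+ur_j)|.$$
These $\Delta_j$ depend on disjoint sets of unconditioned signs, so the factors are conditionally independent. Each has mean square at most $\frac12+\frac12|\cos\xi|^{cn}\le1-cn^{-0.8}$. Thus $|\phi(\xi)|\le\exp(-cn^{0.2})$, which completes the proof of (18).

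**Step 5: conclusion.** By (1), $\operatorname{Var}T\le Cn^3$. So $T$ lies in an interval of length $Cn^{3/2}$ with probability at least $3/4$. The Cauchy–Schwarz inequality on that interval, Parseval's identity and (18) give
$$\sum_t\big|\mathbb E[e^{iuR}\mathbf 1_{T=t}]\big|\le\tfrac14+\{C/u+o(1)\}^{1/2}\le\tfrac12$$
for a large fixed $u$. The left side bounds $|\mathbb E[e^{iu\{R-f(D,T)\}}\mid\mathcal F]|$ for every $f$. Properties (1)–(3) hold with probability at least $1/2$, so the proposition follows. ∎
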